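# A short proof of the equivalence of piecewise-linear approximation and Lagrangian relaxation for network revenue management

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kunnumkal and Talluri proved that two upper bounds for network revenue management with independent demands are equal. One comes from the separable piecewise-linear approximation of the value function, the other from the Lagrangian relaxation with product and time-specific multipliers. We give a short proof in the same model, where a product uses at most one unit of each resource. Minimizing over the capacities in the constraints of the approximate linear program leaves one concave function of one variable for each resource. The multipliers are averages of slopes of these functions. The proof uses no structural property of optimal solutions, and the only result it quotes is the minimax theorem. It also shows that every feasible piecewise-linear approximation lies above some Lagrangian bound, in all periods and states at once.

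**Key words.** network revenue management, approximate dynamic programming, Lagrangian relaxation, submodular functions.

&nbsp;

In network revenue management (network RM), a firm holds fixed stocks of several resources, such as seats on flight legs, and sells products that each draw on some of them. Requests arrive at random over a finite horizon and must be accepted or refused on arrival. See Talluri and van Ryzin [12, Chapter 3] for background.

The dynamic program for this problem has one state for each vector of remaining capacities, so in practice its value function is approximated. One method uses a linear program to find the best upper bound that is a sum of single-resource functions. Another divides the revenue of each product among its resources and lets each resource solve its own dynamic program. Kunnumkal and Talluri [7, Proposition 2] showed that, for independent demands and unit consumption, the two methods give the same bound.

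We prove their theorem from one observation. The constraints of the linear program are indexed by a capacity vector and a set of accepted products. Once the set is fixed, the tightest constraint can be found one resource at a time. The contribution of a resource is then a minimum of affine functions of the probability that it sells a unit. It is therefore concave in that probability, *whatever the shape of the value function approximation*. A classical greedy construction turns these concave functions into Lagrange multipliers.

Two auxiliary results of [7] also follow, although neither is needed for the equivalence: the linear program has a polynomial-time separation algorithm, and it has an optimal solution with monotone marginal values.

In §1 we review earlier proofs and the ideas we borrow. In §2 we define the model and the two bounds. We prove the equivalence in §3.1 and §3.2, and derive the auxiliary results in §3.3. In §4 we indicate why the argument does not cover customer choice, and §5 concludes. The appendix proves two standard facts that the main argument does not use.

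## 1 Relevant literature

Adelman [1] introduced the approximate linear programming approach to network RM with affine functions, and Farias and Van Roy [5] proposed separable concave functions. The Lagrangian relaxation considered here is due to Topaloglu [14]. Adelman and Mersereau [2] compare the two kinds of bound for weakly coupled dynamic programs, and Tong and Topaloglu [13] treat the affine case for network RM.

The proof of Kunnumkal and Talluri [7] has three stages. (We use the numbering of their 2012 working paper.) They first show, by a tightening procedure and an induction, that the piecewise-linear program has an optimal solution that is concave in capacity (Lemmas 1 and 4). For such solutions they next express the separation problem as a linear program, by perturbing an optimum with a minimal set of binding constraints (Lemmas 2, 3 and 5–7, Propositions 3 and 4). Finally they combine the periods.

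Two later papers give other routes. Vossen and Zhang [16] reduce the approximate linear program to a compact one, using a linear programming formulation of the column generation subproblem and Dantzig–Wolfe decomposition. Brown and Zhang [3] bound the gap between the two relaxations of a weakly coupled dynamic program by integrality gaps of separation problems. They show that the gap vanishes under a unimodularity condition, and network RM is one of their applications.

Our proof omits the first stage of [7] and replaces the second with a two-paragraph argument. It also needs no dual or compact reformulation of the approximate linear program, no linear program for the separation problem, and no unimodularity. We retain from [7] the easy inequality and the device of accumulating constants over the periods.

The tool we use is classical. Proposition 3 below is a special case of Edmonds' theory of submodular functions [4]. The vectors in its proof are the greedy vectors of Edmonds and the marginal vectors of Shapley [10], and the decomposition into nested sets is the one behind the extension of Lovász [8]. We prove the case we need in full. Our contribution is the elimination of the capacities that makes this tool applicable, which we have not seen in earlier work on the equivalence.

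## 2 Network revenue management

### 2.1 Notation

We follow the notation of [7] where possible. There are resources $i\in\{1,\dots,m\}$, products $j\in\mathcal J=\{1,\dots,n\}$ and periods $t\in\{1,\dots,\tau\}$. Product $j$ earns $f_j\ge 0$ and consumes one unit of each resource in a nonempty set. We write $i\in j$, or $j\ni i$, when $j$ uses $i$. At most one request arrives in period $t$. It is for product $j$ with probability $p_{jt}\ge0$, where $\sum_j p_{jt}\le 1$.

The initial capacity vector is $\boldsymbol r^1$. Let $\mathcal R_i=\{0,\dots,r_i^1\}$ and $\mathcal R=\prod_i\mathcal R_i$. The products available in state $\boldsymbol r\in\mathcal R$ form the set

$$\mathcal Q(\boldsymbol r)=\{j \mid r_i\ge1 \text{ for all } i\in j\}.$$

We describe a control by the set $S\subseteq \mathcal Q(\boldsymbol r)$ of products it accepts. We write $[x]^+=\max\{x,0\}$, and $\nabla w(k)=w(k)-w(k-1)$ for a function $w$ on $\mathcal R_i$ and $k\ge1$.

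### 2.2 Dynamic program

The optimal expected revenue is $V_1(\boldsymbol r^1)$, where $V_{\tau+1}=0$ and

$$V_t(\boldsymbol r)=V_{t+1}(\boldsymbol r)+\max_{S\subseteq\mathcal Q(\boldsymbol r)}\sum_{j\in S}p_{jt}\Big[f_j+V_{t+1}\Big(\boldsymbol r-\sum_{i\in j}\boldsymbol e^i\Big)-V_{t+1}(\boldsymbol r)\Big].$$

Here $\boldsymbol e^i$ is the $i$th unit vector.

### 2.3 Piecewise-linear approximation

Replacing $V_t(\boldsymbol r)$ by $\sum_i v_{it}(r_i)$, and the equations by inequalities, gives the linear program

$$(PL)\qquad V^{PL}=\min_v\ \sum_i v_{i1}(r_i^1)$$

subject to $v_{i,\tau+1}=0$ for all $i$ and

$$\sum_i\big[v_{it}(r_i)-v_{i,t+1}(r_i)\big]\ \ge\ \sum_{j\in S}p_{jt}\Big[f_j-\sum_{i\in j}\nabla v_{i,t+1}(r_i)\Big]\qquad\forall t,\ \boldsymbol r\in\mathcal R,\ S\subseteq\mathcal Q(\boldsymbol r).\tag{1}$$

### 2.4 Lagrangian relaxation

Let $\lambda=\{\lambda_{ijt}\mid \forall t,\,j,\,i\in j\}$ be real multipliers. Resource $i$ solves a single-resource problem in which product $j$ pays $\lambda_{ijt}$ in period $t$. Its value functions are given by $\vartheta^\lambda_{i,\tau+1}=0$ and $\vartheta^\lambda_{it}=T^\lambda_{it}\vartheta^\lambda_{i,t+1}$, where $(T^\lambda_{it}w)(0)=w(0)$ and, for $k\ge1$,

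$$\begin{aligned}(T^\lambda_{it}w)(k)&=w(k)+\sum_{j\ni i}p_{jt}\big[\lambda_{ijt}-\nabla w(k)\big]^+\\&=\sum_{j\ni i}p_{jt}\max\{\lambda_{ijt}+w(k-1),\,w(k)\}+\Big(1-\sum_{j\ni i}p_{jt}\Big)w(k).\end{aligned}\tag{2}$$

The second expression shows that, for any constant $c$,

$$w\le w'+c\quad\Longrightarrow\quad T^\lambda_{it}w\le T^\lambda_{it}w'+c.\tag{3}$$

As in [7, §2.4], define

$$g_t^\lambda=\sum_jp_{jt}\Big[f_j-\sum_{i\in j}\lambda_{ijt}\Big]^+,\qquad V_t^\lambda(\boldsymbol r)=\sum_{s=t}^{\tau}g_s^\lambda+\sum_i\vartheta^\lambda_{it}(r_i),\qquad V^{LR}=\min_\lambda V_1^\lambda(\boldsymbol r^1).$$

Call $\lambda$ a *revenue split* if $\lambda\ge0$ and $\sum_{i\in j}\lambda_{ijt}=f_j$ for all $j$ and $t$. The following known fact (Talluri [11]; [7, Proposition 1]) gives the other forms in which $V^{LR}$ is written. We include it so that our result covers those forms too.

**Proposition 1.** *For every $\lambda$ there is a revenue split $\mu$ with $V^\mu_t(\boldsymbol r)\le V^\lambda_t(\boldsymbol r)$ for all $t$ and $\boldsymbol r$. Consequently, $V^{LR}$ is also the value of the program*

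$$(LR)\qquad \min_{\mu,\nu}\Big\{\sum_i\nu_{i1}(r_i^1)\ \Big|\ \mu\text{ is a revenue split},\ \ \nu_{it}\ge T^\mu_{it}\nu_{i,t+1},\ \ \nu_{i,\tau+1}=0\ \ \forall i,t\Big\}.$$

*Proof.* Appendix. □

## 3 Equivalence of the two approaches

**Proposition 2.** *In the model of §2, $V^{PL}=V^{LR}$. More precisely:*

*(i) For every $\lambda$ there is a feasible solution $v$ of $(PL)$ with $\sum_iv_{it}(r_i)=V_t^\lambda(\boldsymbol r)$ for all $t$ and $\boldsymbol r$.*

*(ii) For every feasible solution $v$ of $(PL)$ there is a $\lambda$ with $V_t^\lambda(\boldsymbol r)\le\sum_iv_{it}(r_i)$ for all $t$ and $\boldsymbol r$.*

The substance is in part (ii). We construct the multipliers for a single period in §3.1 and combine the periods in §3.2.

### 3.1 Eliminating the capacities from $(PL)$

Fix any $v$ and any period $t$, and write $p_j=p_{jt}$. For $k\in\mathcal R_i$ put

$$a_i(k)=v_{it}(k)-v_{i,t+1}(k),\qquad \psi_i(k)=\begin{cases}\nabla v_{i,t+1}(k)&\text{if }k\ge1,\\ M&\text{if }k=0,\end{cases}$$

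where $M=\max_jf_j+\sum_i\sum_{k\ge1}|\nabla v_{i,t+1}(k)|$. This choice gives $f_j-\sum_{i\in j}\psi_i(r_i)\le0$ whenever $j\notin\mathcal Q(\boldsymbol r)$. So, with $\psi_i$ in place of $\nabla v_{i,t+1}$, adding unavailable products to $S$ cannot increase the right side of (1), and we may let $S$ range over all subsets of $\mathcal J$.

Let $q_i(S)=\sum_{j\in S,\,j\ni i}p_j$. After grouping terms by resource, the constraints (1) for period $t$ read

$$\sum_{j\in S}p_jf_j\le\sum_i\big[a_i(r_i)+q_i(S)\,\psi_i(r_i)\big]\qquad\forall\boldsymbol r\in\mathcal R,\ S\subseteq\mathcal J.$$

Each $r_i$ appears in only one term of the sum, so we can minimize over the $r_i$ separately. With

$$\varphi_i(q)=\min_{k\in\mathcal R_i}\{a_i(k)+q\,\psi_i(k)\},\tag{4}$$

the constraints for period $t$ are equivalent to

$$\sum_{j\in S}p_jf_j\le\sum_i\varphi_i(q_i(S))\qquad\forall S\subseteq\mathcal J.\tag{5}$$

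Each $\varphi_i$ is a minimum of finitely many affine functions, and so is concave.

**Proposition 3.** *Let $\varphi_1,\dots,\varphi_m$ be real-valued concave functions on $[0,1]$ that satisfy (5). Then there are real numbers $\{\lambda_{ij}\mid \forall j,\,i\in j\}$ such that*

$$\sum_{j\in S,\,j\ni i}p_j\lambda_{ij}\le\varphi_i(q_i(S))-\varphi_i(0)\qquad\forall i,\ S\subseteq\mathcal J,\tag{6}$$

$$\sum_jp_j\Big[f_j-\sum_{i\in j}\lambda_{ij}\Big]^+\le\sum_i\varphi_i(0).\tag{7}$$

#### 3.1.1 Intuition behind Proposition 3

Think of $\varphi_i(q)$ as the cost to resource $i$ of selling a unit with probability $q$. Then (5) says that no set of products earns more than it costs. Line the products up, and let each resource charge each product the increase in cost that it causes. By concavity no set is overcharged, and every initial segment of the line is charged exactly the cost it adds. The minimax theorem supplies an average over orderings that deals with all sets together.

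#### 3.1.2 Proof of Proposition 3

We use von Neumann's minimax theorem [15] in the following form: if $X$ and $Y$ are nonempty polytopes and $L(x,y)$ is affine in each argument separately, then $\min_{x\in X}\max_{y\in Y}L=\max_{y\in Y}\min_{x\in X}L$.

For an ordering $\sigma$ of the products, let $P_j$ be the set of products that precede $j$. Define $\lambda^\sigma$ by

$$p_j\lambda^\sigma_{ij}=\varphi_i\big(q_i(P_j)+p_j\big)-\varphi_i\big(q_i(P_j)\big)\qquad\forall j,\ i\in j,$$

taking $\lambda^\sigma_{ij}=0$ if $p_j=0$. A concave function has nonincreasing increments, and $q_i(P_j\cap S)\le q_i(P_j)$. Hence, for all $i$ and $S$,

$$\sum_{j\in S,\,j\ni i}p_j\lambda^\sigma_{ij}\le\sum_{j\in S,\,j\ni i}\Big[\varphi_i\big(q_i(P_j\cap S)+p_j\big)-\varphi_i\big(q_i(P_j\cap S)\big)\Big]=\varphi_i(q_i(S))-\varphi_i(0),$$

because the middle sum telescopes. Equality holds if $S$ is an initial segment of $\sigma$, since then $P_j\subseteq S$ for all $j\in S$. As (6) is linear in $\lambda$, it holds throughout the convex hull $\Lambda$ of the vectors $\lambda^\sigma$.

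It remains to find a point of $\Lambda$ that satisfies (7). The left side of (7) equals $\max_{y\in[0,1]^n}L(\lambda,y)$, where

$$L(\lambda,y)=\sum_jy_j\,p_j\Big[f_j-\sum_{i\in j}\lambda_{ij}\Big].$$

By the minimax theorem, it is enough to find, for each $y\in[0,1]^n$, some $\lambda\in\Lambda$ with $L(\lambda,y)\le\sum_i\varphi_i(0)$. Let $\sigma$ list the products in nonincreasing order of $y_j$. If $S$ is an initial segment of $\sigma$, possibly empty, with indicator vector $\mathbf 1_S$, then the equality case above and (5) give

$$L(\lambda^\sigma,\mathbf 1_S)=\sum_{j\in S}p_jf_j-\sum_i\big[\varphi_i(q_i(S))-\varphi_i(0)\big]\le\sum_i\varphi_i(0).$$

The vector $y=\int_0^1\mathbf 1_{\{j\,\mid\, y_j>z\}}\,dz$ is a convex combination of these indicator vectors. Therefore $L(\lambda^\sigma,y)\le\sum_i\varphi_i(0)$. □

### 3.2 Proof of Proposition 2

*Part (i).* Put $v_{it}=\vartheta^\lambda_{it}+\frac1m\sum_{s=t}^\tau g^\lambda_s$. Then $v_{i,\tau+1}=0$, $\nabla v_{it}=\nabla\vartheta^\lambda_{it}$ and $\sum_iv_{it}(r_i)=V^\lambda_t(\boldsymbol r)$. By (2), the left side of (1) equals

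$$\sum_jp_{jt}\Big[f_j-\sum_{i\in j}\lambda_{ijt}\Big]^++\sum_{i:\,r_i\ge1}\ \sum_{j\ni i}p_{jt}\big[\lambda_{ijt}-\nabla v_{i,t+1}(r_i)\big]^+.$$

Given $S\subseteq\mathcal Q(\boldsymbol r)$, drop the terms with $j\notin S$ and apply $[x]^+\ge x$ to the rest. The multipliers cancel, leaving the right side of (1). So $v$ is feasible.

*Part (ii).* Let $v$ be feasible. In each period $t$, the functions (4) satisfy (5). Let $\lambda_{ijt}$ be the numbers given by Proposition 3 for that period, and let $\theta_{it}=\varphi_i(0)$. Inequality (7) says that

$$g^\lambda_t\le\sum_i\theta_{it}.\tag{8}$$

By (6) and (4), for all $i$, $k\in\mathcal R_i$ and $S\subseteq\mathcal J$,

$$v_{i,t+1}(k)+\sum_{j\in S,\,j\ni i}p_{jt}\big[\lambda_{ijt}-\psi_i(k)\big]\le v_{it}(k)-\theta_{it}.$$

Take $S=\emptyset$ if $k=0$, and maximize over $S$ if $k\ge1$. This gives $T^\lambda_{it}v_{i,t+1}\le v_{it}-\theta_{it}$. Starting from $\vartheta^\lambda_{i,\tau+1}=v_{i,\tau+1}=0$, backward induction with (3) yields

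$$\vartheta^\lambda_{it}=T^\lambda_{it}\vartheta^\lambda_{i,t+1}\le T^\lambda_{it}v_{i,t+1}-\sum_{s=t+1}^\tau\theta_{is}\le v_{it}-\sum_{s=t}^\tau\theta_{is}.$$

Summing over $i$ and using (8), we obtain $V_t^\lambda(\boldsymbol r)\le\sum_iv_{it}(r_i)$.

Finally, the linear program $(PL)$ is feasible by (i), and the constraints with $S=\emptyset$ bound its objective below by zero. So it has an optimal solution. Part (ii) then gives a $\lambda$ with $V_1^\lambda(\boldsymbol r^1)\le V^{PL}$, while part (i) gives $V_1^{\lambda}(\boldsymbol r^1)\ge V^{PL}$ for every $\lambda$. Hence the minimum defining $V^{LR}$ is attained, and $V^{LR}=V^{PL}$. □

### 3.3 Separation and monotonicity for $(PL)$

The reduction to (5) holds for every $v$. Testing the constraints for period $t$ therefore amounts to deciding whether

$$F(S)=\sum_i\varphi_i(q_i(S))-\sum_{j\in S}p_jf_j$$

takes a negative value. By concavity of the $\varphi_i$, the increment $F(S\cup\{j\})-F(S)$ does not increase as the set $S\not\ni j$ grows. That is, $F$ is submodular.

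A submodular function on the subsets of an $n$-element set can be minimized by combinatorial algorithms that use a number of function evaluations and arithmetic operations polynomial in $n$ (Iwata, Fleischer and Fujishige [6]; Schrijver [9]). If the minimizer has $F(S)<0$, let $r_i$ attain the minimum in (4) at $q=q_i(S)$. Then the pair $(\boldsymbol r,\,S\cap\mathcal Q(\boldsymbol r))$ violates (1). For rational data this is a polynomial-time separation algorithm, and it does not require $v$ to be concave in capacity.

The structural result with which the proof in [7] begins is now a consequence of the equivalence.

**Corollary 1** ([7, Lemma 1]). *$(PL)$ has an optimal solution whose marginal values $\nabla v_{it}(k)$, $1\le k\le r_i^1$, are nonnegative, nonincreasing in $k$ and nonincreasing in $t$.*

*Proof.* Appendix. □

## 4 Network RM with customer choice—where the argument stops

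Proposition 3 relies on two features of independent demands. The expected revenue from a set $S$ is a sum over its products, and so is the probability $q_i(S)$ that resource $i$ sells a unit.

When customers choose among the offered products, the capacities can still be minimized out for each $S$. However, offering one product changes the demand for the others. Neither quantity need then be additive, and the argument of §3.1.2 no longer applies. The conclusion itself can fail: an example in [7, §4.2.2] has a piecewise-linear bound strictly below the Lagrangian bound with product-specific multipliers.

## 5 Conclusions

For independent demands and unit consumption, the equality of the two bounds comes from concavity in the probability of a sale. Every separable approximation has this property automatically, once the capacities are minimized out. Concavity in capacity, which has to be established for a suitably chosen optimal solution, is not needed. For this reason the proof applies to all feasible solutions of $(PL)$ and compares the two approximations state by state.

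## Appendix

### Proof of Proposition 1

If $w$ is nondecreasing, then so is $T^\lambda_{it}w$. On $k\ge1$ this follows from the second expression in (2), and at the boundary we have $(T^\lambda_{it}w)(1)\ge w(1)\ge w(0)=(T^\lambda_{it}w)(0)$. Hence

$$\nabla\vartheta^\lambda_{it}\ge0\qquad\forall i,t.\tag{9}$$

By (2) and (9), raising the negative multipliers to zero changes no $\vartheta^\lambda_{it}$. It also increases no $g_t^\lambda$. So we may assume $\lambda\ge0$.

Define $\mu$ separately for each $j$ and $t$. If $\sum_{i\in j}\lambda_{ijt}>f_j$, scale these multipliers down so that they sum to $f_j$. Otherwise add the shortfall to one of them. Then $\mu$ is a revenue split, so $g_t^\mu=0$. The numbers $d_{it}=\sum_{j\ni i}p_{jt}[\mu_{ijt}-\lambda_{ijt}]^+$ satisfy $\sum_id_{it}=g_t^\lambda$.

By (2), $T^\mu_{it}w\le T^\lambda_{it}w+d_{it}$ for every $w$. Backward induction with (3) gives $\vartheta^\mu_{it}\le\vartheta^\lambda_{it}+\sum_{s=t}^\tau d_{is}$. Summing over $i$ gives $V_t^\mu\le V_t^\lambda$.

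For a fixed revenue split $\mu$, the choice $\nu=\vartheta^\mu$ is feasible in $(LR)$, and (3) shows that every feasible $\nu$ satisfies $\nu\ge\vartheta^\mu$. So the value of $(LR)$ is the minimum of $V_1^\mu(\boldsymbol r^1)$ over revenue splits, which is $V^{LR}$ by the first part. □

### Proof of Corollary 1

Let $\lambda$ attain $V^{LR}$. The solution $v$ built in the proof of Proposition 2(i) is optimal for $(PL)$, and $\nabla v_{it}=\nabla\vartheta^\lambda_{it}$, which is nonnegative by (9). What remains is the usual single-resource induction (see [12, Chapter 2]).

Fix $i$ and $t$, and write $x_k=\nabla\vartheta^\lambda_{i,t+1}(k)$. Suppose that $x_k$ is nonincreasing in $k$, as it is for $t=\tau$. The function $h(x)=\sum_{j\ni i}p_{jt}[\lambda_{ijt}-x]^+$ is nonnegative and nonincreasing, and $x+h(x)$ is nondecreasing because $\sum_jp_{jt}\le1$. By (2),

$$\nabla\vartheta^\lambda_{it}(k)=x_k+h(x_k)-h(x_{k-1}),$$

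where $h(x_0)$ is read as $0$. As $k$ grows, $x_k+h(x_k)$ does not increase and $h(x_{k-1})$ does not decrease. So $\nabla\vartheta^\lambda_{it}(k)$ is nonincreasing in $k$, which continues the induction. Moreover, $h(x_k)\ge h(x_{k-1})$ gives $\nabla\vartheta^\lambda_{it}(k)\ge\nabla\vartheta^\lambda_{i,t+1}(k)$. □
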